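\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Lgen}{\mathcal{L}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\diff}{\mathsf{d}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\br}[1]{\langle#1\rangle}

\begin{document}

\begin{abstract}
In this work, we revisit the theorem of Awan and Zamani which turns stochastic storage functions of subsystems, with dynamic supply rates, into a stochastic simulation function for their network. As stated in arXiv:1805.08815, the theorem is false: we give a system which meets all its hypotheses and has an unbounded output error. We then give a short proof of a corrected version, in which three finite sums replace the three parametric optimization problems of the original argument. The original hypotheses yield a weaker decay inequality. The original conclusion follows under one additional domination condition. That condition holds for the storage functions constructed by Awan and Zamani and whenever their matrix inequality is strict, and it is necessary when the subsystem inequalities are tight for the inputs used. For quadratic storage functions, we show that the original hypotheses alone give a simulation function once the auxiliary state is minimized out.
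\end{abstract}

\title[Compositional Abstractions of Stochastic Hybrid Systems]{Compositional Abstractions of Interconnected Stochastic Hybrid Systems: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

An abstraction of a control system is a simpler model on which a controller can be designed. A simulation function certifies that the design can be transferred to the concrete system with a bounded output error. For a large network, one would like to assemble this certificate from certificates for the subsystems.

Awan and Zamani \cite[Theorem 4.2]{AZ} proposed such a result for networks of jump-diffusions. Each subsystem and its abstraction have a storage function $V_i$, whose supply rate is produced by an auxiliary linear system with state $\theta_i$. The theorem asserts that, under a non-strict matrix inequality and a matching condition on the couplings,
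\[
V=U+\theta^TQ\theta,\qquad U=\sum_{i=1}^N\mu_iV_i,
\]
is a simulation function for the network. Here $\mu_i>0$ and $Q\succeq0$ solve the matrix inequality.

Our aim is a simpler proof of this theorem. It cannot be proved exactly as stated, because it is false. The last step of display (13) in \cite{AZ} justifies a decay term $-\eta(U)$ but records $-\eta(V)$. Section \ref{sec:ex} shows that $V$ need not be a simulation function, and even that no simulation function need exist. (Statements and numbering refer throughout to the arXiv version of \cite{AZ}.)

We prove the following instead. Let $R\geq0$ be the slack in the matrix inequality, evaluated at the current state. Under the original hypotheses, the asserted inequalities hold with $-\eta(U+R)$ in place of $-\eta(V)$. If also $V\leq a(U+R+b)$ for some constants $a$ and $b$, the original conclusion holds, for every moment and all admissible comparison functions (Theorem \ref{thm:main}). The additional condition is necessary when the subsystem inequalities are tight for the inputs used (Proposition \ref{prop:nec}). If the $V_i$ are quadratic forms, then $\min_\theta V$ is a simulation function under the original hypotheses alone (Theorem \ref{thm:quad}). The proof of Theorem \ref{thm:main} is independent of the other results and uses no cited theorem.

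\subsection{Related work}
Adding dissipation inequalities so that the supply rates cancel goes back to Willems \cite{Willems}. For the use of auxiliary linear systems in such arguments, see \cite{MLAP,SV}. Zamani and Arcak \cite{ZA} brought the method to abstractions of deterministic networks with static supply rates, and \cite{AZ} extends their argument. Our identity \eqref{eq:id} is the calculation of \cite{ZA,AZ} in condensed form.

The simplification concerns the three comparison functions of the network, which must be convex or concave. Following \cite{ZRM,ZA}, the proof in \cite{AZ} defines each as the value of a constrained optimization problem. As in \cite{ZRM}, it then appeals to the theory of perturbation functions for convexity or concavity. We need only two commonplace facts: a sum of non-negative numbers bounds each of its terms, and a sum of concave functions is concave. The functions so obtained are explicit. They can be more conservative than optimized ones, which does not affect a statement asserting only their existence; see also Remark \ref{rem:rate}. We know of no earlier correction of \cite[Theorem 4.2]{AZ}.

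\section{Stochastic Hybrid Systems}

\subsection{Notation}
We write $[x_1;\dots;x_N]$ for stacked vectors or matrices, $\diag$ for a block diagonal matrix, and $\norm{\cdot}$ for the Euclidean norm and its induced norm. Sums over $i$ run from $1$ to $N$. The class $\Kinf$ consists of the increasing homeomorphisms of $\Real_{\geq0}$. A function in $\Kinf$ is convex if and only if its inverse is concave. A real number $k\geq1$ is fixed throughout.

\subsection{Stochastic hybrid systems}
The definitions below are those of \cite{AZ}, in lighter notation.

\begin{definition}
A stochastic hybrid system $\Sigma=(f,\sigma,\rho,h_1,h_2)$ is given by
\[
\diff\xi=f(\xi,\upsilon,\omega)\,\diff t+\sigma(\xi)\,\diff\mathsf W_t+\rho(\xi)\,\diff\mathsf P_t,\qquad
\zeta_1=h_1(\xi),\qquad \zeta_2=h_2(\xi).
\]
All signals take values in Euclidean spaces, and $f,\sigma,\rho$ are globally Lipschitz. The Brownian motion $\mathsf W$ and the Poisson components of $\mathsf P$, of rates $\lambda_j$, are independent. The inputs $\upsilon,\omega$ are progressively measurable. The signals $\upsilon,\zeta_1$ are called external, and $\omega,\zeta_2$ internal.
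\end{definition}

Values of $\xi,\upsilon,\omega$ are denoted by $x,u,w$. If there are no internal signals, we write $h,\zeta$ for $h_1,\zeta_1$. Hats mark the data of a second system $\hat\Sigma$, which has the same external output space and is driven by noises independent of those of $\Sigma$.

\section{Stochastic Storage and Simulation Functions}

To the pair $\Sigma,\hat\Sigma$ we attach matrices $W,\hat W,H$ and an auxiliary linear system
\begin{equation}\label{eq:aux}
\dot\theta=A_\theta\theta+B_\theta u_\theta,\qquad z=C_\theta\theta+D_\theta u_\theta,\qquad
u_\theta=\begin{bmatrix}Ww-\hat W\hat w\\ h_2(x)-H\hat h_2(\hat x)\end{bmatrix}.
\end{equation}
Split $D_\theta=[D_1~D_2]$ according to the two blocks of $u_\theta$. With $\rho_j,\hat\rho_j$ the columns of $\rho,\hat\rho$, the joint generator acts on a $C^2$ function $V(x,\hat x,\theta)$ by
\begin{align*}
\Lgen V={}&\partial_xV\,f+\partial_{\hat x}V\,\hat f+\partial_\theta V\,(A_\theta\theta+B_\theta u_\theta)
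+\tfrac12\mathsf{Tr}(\sigma\sigma^T\partial_{x,x}V)+\tfrac12\mathsf{Tr}(\hat\sigma\hat\sigma^T\partial_{\hat x,\hat x}V)\\
&+\sum_j\lambda_j\big(V(x+\rho_j(x),\hat x,\theta)-V\big)+\sum_j\hat\lambda_j\big(V(x,\hat x+\hat\rho_j(\hat x),\theta)-V\big).
\end{align*}
Call $(\alpha,\eta,\psi,c)$ \emph{admissible} if $\alpha,\eta\in\Kinf$ are convex, $\psi\in\Kinf\cup\{0\}$ is concave, and $c\geq0$.

\begin{definition}\label{def:storage}
A non-negative $C^2$ function $V$ of polynomial growth is a stochastic storage function from $\hat\Sigma$ to $\Sigma$, with respect to \eqref{eq:aux}, if there are an admissible $(\alpha,\eta,\psi,c)$ and a symmetric matrix $X$ with $D_2^TXD_2\preceq0$ such that the following holds. At every $(x,\hat x,\theta)$,
\begin{equation}\label{eq:st1}
\alpha(\norm{h_1(x)-\hat h_1(\hat x)}^k)\leq V,
\end{equation}
and for every $\hat u$ there is a $u$ such that, for all $w$ and $\hat w$,
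\begin{equation}\label{eq:st2}
\Lgen V\leq-\eta(V)+\psi(\norm{\hat u}^k)+z^TXz+c.
\end{equation}
\end{definition}

\begin{definition}
Let $\Sigma,\hat\Sigma$ have no internal signals. A non-negative $C^2$ function $V$ is a stochastic simulation function from $\hat\Sigma$ to $\Sigma$ if there is an admissible $(\alpha,\eta,\psi,c)$ such that, at every $(x,\hat x,\theta)$, one has $\alpha(\norm{h(x)-\hat h(\hat x)}^k)\leq V$, and for every $\hat u$ there is a $u$ with
\begin{equation}\label{eq:sim}
\Lgen V\leq-\eta(V)+\psi(\norm{\hat u}^k)+c.
\end{equation}
\end{definition}

For a network, $\theta$ stacks the auxiliary states of the subsystems, each of which evolves by its own equation \eqref{eq:aux}.

\section{Interconnected Stochastic Hybrid Systems}

\begin{definition}
The interconnection of $\Sigma_i=(f_i,\sigma_i,\rho_i,h_{1i},h_{2i})$, $i=1,\dots,N$, through a matrix $M$ is obtained by stacking the states, inputs, coefficients and outputs of the subsystems and imposing $w=Mh_2(x)$. Here $h_2(x)=[h_{21}(x_1);\dots;h_{2N}(x_N)]$. Its output map is $h(x)=[h_{11}(x_1);\dots;h_{1N}(x_N)]$.
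\end{definition}

Let $\Sigma$ and $\hat\Sigma$ be the interconnections of systems $\Sigma_i$ and $\hat\Sigma_i$ through $M$ and $\hat M$. The data in \eqref{eq:aux} and Definition \ref{def:storage} for the $i$-th pair carry the index $i$. In this section and the next, $W,\hat W,H,A_D,B_D,C_D,D_D$ are the block diagonal matrices with blocks $W_i,\hat W_i,H_i,A_{\theta_i},B_{\theta_i},C_{\theta_i},D_{\theta_i}$. Put $e=h_2(x)-H\hat h_2(\hat x)$. Let $S$ be the permutation matrix that interleaves blocks so that
\[
S\begin{bmatrix}Ww-\hat W\hat w\\ e\end{bmatrix}=[u_{\theta_1};\dots;u_{\theta_N}],
\qquad\text{and put}\qquad J=S\begin{bmatrix}WM\\ I\end{bmatrix}.
\]
The hypotheses of \cite[Theorem 4.2]{AZ} are the following.

\begin{assumption}\label{ass}
Each $V_i$ is a stochastic storage function from $\hat\Sigma_i$ to $\Sigma_i$, the couplings satisfy $WMH=\hat W\hat M$, and $\mu_i>0$ and $Q=Q^T\succeq0$ are such that
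\begin{align*}
\Pi:={}&\begin{bmatrix}A_D^TQ+QA_D&QB_DJ\\ J^TB_D^TQ&0\end{bmatrix}\\
&+\begin{bmatrix}C_D&D_DJ\end{bmatrix}^T\diag(\mu_1X_1,\dots,\mu_NX_N)\begin{bmatrix}C_D&D_DJ\end{bmatrix}\preceq0.
\end{align*}
\end{assumption}

Define three non-negative functions of $(x,\hat x,\theta)$ by
\[
U=\sum_i\mu_iV_i,\qquad V=U+\theta^TQ\theta,\qquad R=-[\theta;e]^T\,\Pi\,[\theta;e].
\]
Put $c=\sum_i\mu_ic_i$ and
\[
\gamma(s)=N^{k/2}\sum_i\alpha_i^{-1}(s/\mu_i),\qquad
\phi(s)=s+\sum_i\mu_i\eta_i^{-1}(s/\mu_i),\qquad
\psi=\sum_i\mu_i\psi_i.
\]
We can now state the corrected theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The tuple $(\gamma^{-1},\phi^{-1},\psi,c)$ is admissible. At every $(x,\hat x,\theta)$,
\begin{equation}\label{eq:out}
\gamma^{-1}(\norm{h(x)-\hat h(\hat x)}^k)\leq U\leq V,
\end{equation}
and for every $\hat u$ there is a $u$ with
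\begin{equation}\label{eq:decay}
\Lgen V\leq-\phi^{-1}(U+R)+\psi(\norm{\hat u}^k)+c.
\end{equation}
\item[(ii)] Suppose also that, for some constants $a>0$ and $b\geq0$,
\begin{equation}\label{eq:dom}
V\leq a(U+R+b)\quad\text{everywhere}.
\end{equation}
Then $V$ is a stochastic simulation function from $\hat\Sigma$ to $\Sigma$, with the tuple $(\gamma^{-1},\phi^{-1}(\cdot/a),\psi,c+b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\gamma$ and $\phi$ are sums of concave $\Kinf$ functions, and so is $\psi$ unless it is zero. This gives admissibility. By \eqref{eq:st1} and $V_i\leq U/\mu_i$,
\[
\norm{h(x)-\hat h(\hat x)}^k\leq N^{k/2}\max_i\norm{h_{1i}(x_i)-\hat h_{1i}(\hat x_i)}^k\leq\gamma(U),
\]
which proves \eqref{eq:out}.

Since $WMH=\hat W\hat M$, we have $Ww-\hat W\hat w=WMe$, so the stacked auxiliary input is $Je$. The definition of $\Pi$ therefore reads $-R=\Lgen(\theta^TQ\theta)+\sum_i\mu_iz_i^TX_iz_i$, that is,
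\begin{equation}\label{eq:id}
\Lgen V=\sum_i\mu_i\big(\Lgen V_i-z_i^TX_iz_i\big)-R.
\end{equation}
As $V_i$ depends only on $(x_i,\hat x_i,\theta_i)$, the network generator acts on it as the generator of the $i$-th pair. Choosing each $u_i$ by \eqref{eq:st2} and using $\norm{\hat u_i}\leq\norm{\hat u}$, we get
\[
\Lgen V\leq-\Delta+\psi(\norm{\hat u}^k)+c,\qquad \Delta:=R+\sum_i\mu_i\eta_i(V_i).
\]
Every term of $\Delta$ is at most $\Delta$. Thus $R\leq\Delta$ and $V_i\leq\eta_i^{-1}(\Delta/\mu_i)$, whence $U+R\leq\phi(\Delta)$. This proves \eqref{eq:decay}.

Finally, $\phi(s)-s$ is increasing, so $\phi^{-1}$ is $1$-Lipschitz. Hence \eqref{eq:dom} gives $\phi^{-1}(V/a)\leq\phi^{-1}(U+R)+b$, and (ii) follows from (i).
\end{proof}

\begin{remark}\label{rem:cases}
Condition \eqref{eq:dom} holds with $b=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $Q=0$; take $a=1$. For static supply rates, where $C_D=0$, one may always choose $Q=0$. Indeed, this leaves the lower right block of $\Pi$ unchanged and makes the other blocks zero.
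\item[(b)] $V_i\geq\varepsilon\norm{\theta_i}^2$ for all $i$ and some $\varepsilon>0$; take $a=1+\norm{Q}/(\varepsilon\min_i\mu_i)$.
\item[(c)] $\Pi\preceq-\varepsilon\,\diag(Q,0)$ for some $\varepsilon>0$, as happens whenever $\Pi\prec0$; take $a=\max\{1,1/\varepsilon\}$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:rate}
If $\eta_i(s)\geq\kappa s$ for all $i$ and some $\kappa>0$, then $\Delta\geq\kappa U+R$ in the proof. Part (ii) then holds with the decay function $\min\{\kappa,1\}s/a$, and with $\kappa s$ if $Q=0$. No factor of $N$ is lost in these rates.
\end{remark}

The next result shows that \eqref{eq:dom} cannot be weakened when the subsystem inequalities have little to spare. Its hypothesis \eqref{eq:tight} holds, for instance, if \eqref{eq:st2} is an equality and the $\eta_i$ are linear.

\begin{proposition}\label{prop:nec}
Let Assumption \ref{ass} hold, take $\hat u=0$, and fix inputs $u_i=u_i(x_i,\hat x_i,\theta_i)$. Suppose that, for some $K\geq0$ and all $i$,
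\begin{equation}\label{eq:tight}
\Lgen V_i\geq-K(V_i+1)+z_i^TX_iz_i
\end{equation}
at every state of the network. If $V$ satisfies \eqref{eq:sim} with these inputs, for some admissible tuple, then \eqref{eq:dom} holds.
\end{proposition}

\begin{proof}
Let $\eta$ and $c'$ be the decay function and constant of that tuple. Convexity gives $\eta(s)\geq\eta(1)(s-1)$ for all $s\geq0$. By \eqref{eq:sim}, \eqref{eq:id} and \eqref{eq:tight},
\[
\eta(1)(V-1)-c'\leq-\Lgen V\leq KU+R+K\sum_i\mu_i.\qedhere
\]
\end{proof}

Without \eqref{eq:dom}, the output error is still bounded on average over time.

\begin{corollary}
Let Assumption \ref{ass} hold, with Borel output maps. Consider a solution of the two networks and the auxiliary systems on $[0,T]$, $T>0$, along which $\norm{\hat\upsilon}\leq r$ and $\upsilon$ realizes \eqref{eq:decay}. If $V_0$ is the expected initial value of $V$ and is finite, then
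\[
\frac1T\,\mathbb E\int_0^T\norm{\zeta(t)-\hat\zeta(t)}^k\,\diff t\leq(\gamma\circ\phi)\Big(\frac{V_0}{T}+\psi(r^k)+c\Big).
\]
\end{corollary}

\begin{proof}
Let $Y=\phi^{-1}(U+R)$ along the solution. By It\^o's formula, $V-\int_0^t\Lgen V\,\diff s$ is a local martingale. Stop it along a localizing sequence and use $V\geq0$ and \eqref{eq:decay}. Monotone convergence then gives $\mathbb E\int_0^TY\,\diff t\leq V_0+T(\psi(r^k)+c)$. By \eqref{eq:out}, $\norm{\zeta-\hat\zeta}^k\leq\gamma(\phi(Y))$. Jensen's inequality for the increasing concave function $\gamma\circ\phi$ finishes the proof.
\end{proof}

\section{A Class of Stochastic Storage Functions}

The storage functions constructed in \cite[Section 5]{AZ} have the form
\[
V_i=(x_i-P_i\hat x_i)^T\widehat M_i(x_i-P_i\hat x_i)+\theta_i^T\Lambda_i\theta_i,\qquad \widehat M_i\succ0,\quad\Lambda_i\succ0.
\]
They fall under Remark \ref{rem:cases}(b), so for them \cite[Theorem 4.2]{AZ} is true as stated. For general quadratic forms $V$ may fail to be a simulation function, but the original hypotheses still provide one.

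\begin{theorem}\label{thm:quad}
Let Assumption \ref{ass} hold, and let each $V_i$ be a quadratic form in $(x_i,\hat x_i,\theta_i)$. Then $V_*(x,\hat x)=\min_\theta V(x,\hat x,\theta)$ is a stochastic simulation function from $\hat\Sigma$ to $\Sigma$, with the tuple $(\gamma^{-1},\phi^{-1}(\cdot/a),\psi,c)$ for some $a>0$.
\end{theorem}

\begin{proof}
Put $y=[x;\hat x]$ and write $V=y^TEy+2\theta^TFy+\theta^TG\theta$ with $E,G$ symmetric. Since $V\geq0$, we have $G\succeq0$ and $\mathrm{im}\,F\subseteq\mathrm{im}\,G$. So there is a matrix $\Gamma$ with $G\Gamma=-F$, and $\theta=\Gamma y$ minimizes $V(y,\cdot)$. Hence $V_*(y)=V(y,\Gamma y)$ and $U_*(y):=U(y,\Gamma y)$ are non-negative quadratic forms. The output bound for $V_*$ is \eqref{eq:out} at $(y,\Gamma y)$.

If $U_*(y)=0$, then $\Gamma y$ minimizes both $U(y,\cdot)$ and $V(y,\cdot)$. Subtracting their gradients gives $Q\Gamma y=0$, so $V_*(y)=0$. The kernel of $U_*$ thus lies in that of $V_*$, and $V_*\leq aU_*$ for some $a>0$.

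The function $V-V_*$ is non-negative and vanishes at $(y,\Gamma y)$. At that point its gradient is zero, its Hessian is positive semidefinite, and its jump increments are non-negative, so $\Lgen(V-V_*)\geq0$ there. With the input given by \eqref{eq:decay} at $(y,\Gamma y)$, we obtain
\[
\Lgen V_*(y)\leq\Lgen V(y,\Gamma y)\leq-\phi^{-1}(V_*(y)/a)+\psi(\norm{\hat u}^k)+c.
\]
Neither $V_*$ nor $\Lgen V_*$ depends on $\theta$, so this is \eqref{eq:sim}.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples satisfy Assumption \ref{ass} and contradict \cite[Theorem 4.2]{AZ}. In both, $N=1$, there is no noise, and $\theta$ and all signals of $\Sigma_1$ and $\hat\Sigma_1$ are scalar. We take
\[
\hat f=\hat h_1=\hat h_2=0,\qquad W=\hat W=H=M=\hat M=0,\qquad \mu_1=Q=1.
\]
Then $WMH=\hat W\hat M$, $J=[0;1]$, and $u_\theta=[0;h_2(x)]$.

\subsection{Example 1}
Here $V$ is not a simulation function. Let $k=2$, $f=-x$, $h_1=x$ and $h_2=0$. Let $A_\theta,B_\theta,C_\theta,X$ be zero and $D_\theta=I_2$. Then $\Pi=0$, and $V_1=x^2$ is a storage function because $\Lgen V_1=-2V_1$. For $V=x^2+\theta^2$, inequality \eqref{eq:sim} at $x=0$ and $\hat u=0$ would bound $\eta(\theta^2)$ by a constant for all $\theta$. No $\eta\in\Kinf$ allows this.

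\subsection{Example 2}
Here no simulation function exists, although $A_\theta$ is Hurwitz. The idea is to let $\theta^2$ grow slowly and to spend it on rare output spikes of increasing height. Any $k\geq1$ will do.

Write $\br{x}=\sqrt{1+x^2}$. Fix a smooth $\chi:\Real\to[0,1]$ supported in $[0,1]$ with $\chi(1/2)=1$, and put
\[
p(x)=\sum_{j\geq1}j\,\chi(x-j^2),\qquad q(x)=p(x)+\frac14\int_0^xp(t)\,\diff t.
\]
Both functions are smooth, non-negative, and zero for $x\leq1$. For $x\geq1$, both $p$ and $p'$ are $O(\sqrt x)$, and $\int_0^xp\leq\sum_{j\leq\sqrt x}j\leq x$. So $q+|q'|\leq K\br{x}$ for some $K>0$. Define a smooth positive function $g$ by $g^2=2K\br{x}-q$. Since $2|x|\leq\br{x}^2$,
\[
|(g^2)'|\leq K\br{x}+|q'|\leq g^2,\qquad\text{so}\qquad |g'/g|\leq\tfrac12.
\]
Let $f=1$, $h_1=p^{1/k}$, $h_2=g+g'$, and
\[
A_\theta=-1,\quad B_\theta=\begin{bmatrix}0&1\end{bmatrix},\quad
C_\theta=\begin{bmatrix}1\\0\end{bmatrix},\quad
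D_\theta=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
X=\begin{bmatrix}2&-1\\-1&0\end{bmatrix}.
\]
Then $z=[\theta;h_2(x)]$, $D_2^TXD_2=0$, $z^TXz=-\Lgen(\theta^2)$, and $\Pi=0$.

Put $\delta=\theta-g(x)$ and $\nu=2g(x)\delta$, so that $\theta^2=g^2+\nu+\delta^2$. We claim that
\[
V_1=p(x)+2\br{\nu}
\]
is a storage function. It is smooth, has polynomial growth, and satisfies $V_1\geq|h_1|^k$. Moreover, $\Lgen\delta=-\delta$ and $\Lgen\nu=-\ell\nu$, where $\ell=1-g'/g\in[\frac12,\frac32]$. Therefore
\begin{align*}
\Lgen(p+g^2)&=2Kx/\br{x}-p/4\leq2K-p/4,\\
\Lgen(2\br{\nu}+\nu)&=-\ell\big(2\br{\nu}-2/\br{\nu}+\nu\big)\leq-\ell\big(\br{\nu}-2\big)\leq3-\br{\nu}/2,\\
\Lgen(\delta^2)&=-2\delta^2\leq0.
\end{align*}
The sum of these lines is $\Lgen(V_1+\theta^2)\leq-V_1/4+2K+3$. This is \eqref{eq:st2} with $\eta_1(s)=s/4$, $\psi_1=0$ and $c_1=2K+3$, so Assumption \ref{ass} holds.

The dynamics do not depend on the inputs. Starting from $x=0$, the output error satisfies $|\zeta(t)-\hat\zeta(t)|^k=p(t)$, which equals $j$ at $t=j^2+\frac12$ and so is unbounded. Suppose $\tilde V$ were a simulation function with tuple $(\tilde\alpha,\tilde\eta,\tilde\psi,\tilde c)$. Along this trajectory with $\hat u=0$, its value $v(t)$ would satisfy $\dot v\leq-\tilde\eta(v)+\tilde c$. Then
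\[
\tilde\alpha(p(t))\leq v(t)\leq\max\{v(0),\tilde\eta^{-1}(\tilde c)\}\qquad\text{for all }t\geq0,
\]
which is a contradiction.

\end{document}
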